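# Grafting: The Frequency Limit of Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waltz (2024) grafts median splits onto a shallow CART, partly because CART is thought to miss high-frequency periodic patterns. We determine the exact exponent of the highest frequency such a forest can recover. The result covers all polynomial leaf sizes and scion sizes, for product patterns in $S$ features, in the worst case over perturbations at the level of sampling noise. Unmodified CART recovers frequency $\omega$ from about $\omega^{2S-1}$ observations, and this exponent is sharp. At a given final leaf size, the grafted forest never has a larger exponent than the better of the CART forest and the median forest. In three dimensions there is a sequence of sine patterns on which both of these are consistent, while the grafted forest converges to zero.

## 1 Introduction

This paper asks how fast a regression function may oscillate before a grafted forest stops learning it. We give a lower bound for the method and show that it is attained.

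A grafted tree [16] is grown in two steps. CART [3] first divides the sample into large nodes, and each node is then refined by median splits along random features. The resulting forest lies between two parents, the CART forest [2] and the median forest [6, 9]. Waltz gives two reasons for the construction. One is consistency. The other is that CART's preference for cuts near the edge of a node is said to stop it from learning high-frequency periodic patterns. We examine the second reason.

Existing bounds say little about this question. Consider a pattern of frequency $\omega$ in $S$ features.

- For additive models, the bound of Klusowski and Tian [11] needs $\omega^2=o(\log n)$.
- The bounds of Chi et al. [5] and Mazumder and Wang [13] assume *sufficient impurity decrease*. For $S=1$ they need $\omega=o(\log n)$. For $S\ge2$ their assumption fails, because no cut of a box made of whole periods has any population gain.
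- Xu, Cai and Tan [17] use this assumption with a different stopping rule. Their one-dimensional bound reaches at best $\omega\approx n^{1/2}$.
- The bounds for median and grafted forests [6, 9, 16] count only the median splits.

End cuts have been studied on pure noise [4] and at the population level [10], and Ishwaran [8] has argued that they can be useful. Among negative results, Biau, Devroye and Lugosi [1] use stripes to keep a greedy tree away from a checkerboard, and Ferreira [7] uses competing features to a similar end. Tan, Klusowski and Balasubramanian [14] prove lower bounds for Boolean features by comparing relevant features with irrelevant ones. We borrow both the distraction and the comparison. To our knowledge, no earlier work locates the frequency at which CART or its graft fails.

We show the following.

1. End cuts are what allow CART to learn a periodic pattern. It peels off about one period at a time, and succeeds up to $\omega\approx n^{1/(2S-1)}$.
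2. The frequency limit of the grafted forest has a closed form, and never exceeds that of the better parent.
3. For every fixed dimension $p>S\ge2$, grafting can make a forest inconsistent although both parents are consistent.

**Composition of the paper:** Section 2 describes the model and states the theorems. Section 3 works out two examples, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Theoretical Results

### 2.1 Tools, Assumptions and Notation

We observe $n$ independent copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon,\qquad X\sim\mathcal U[0,1]^p,$$
and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ fixed. Each tree uses $a=a_n\le n$ observations, and all limits are as $a\to\infty$. We write $\lambda$ for Lebesgue measure.

**Assumption 1:** *The function $g:\mathbb R\to\mathbb R$ is fixed, bounded, measurable and $1$-periodic, with $\int_0^1g=0$ and $\int_0^1g^2=1$. The pattern is*
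$$f(x)=\prod_{j=1}^S g(\omega x^{(j)}),\qquad \omega=a^{\kappa+o(1)},\quad\kappa>0,$$
*and $\liminf\left|\int_0^\omega g\right|>0$.*

Sine waves and square waves with $\omega\in\mathbb N+\frac12$ qualify. Square waves give a checkerboard. The last condition rules out exact cancellation of the marginal effects, an obstacle that already occurs at frequency one.

**Assumption 2:** *$S\ge1$ is fixed. Either $p>S$ is fixed, or $p\to\infty$ with $p=a^{o(1)}$. In the second case, $1/p$ is read as $0$ in all exponents.*

Put $\Lambda=\sqrt p\,\log^2a$. A function $b$ is *faint* if $\|b\|_\infty\le1/\log a$ and
$$\Big|\int_Ab\Big|\le\Lambda^2\sqrt{\lambda(A)/a}\quad\text{for every box }A .$$
Thus $b$ vanishes uniformly, and its mean over any box is at most $a^{o(1)}$ times the sampling error in that box. We take $m=f+b$ with $b$ faint. This includes $b=0$.

### 2.2 Random Forests

We study Algorithm (C) of [16]. Let $q\le k\le a$ be integers and put $\alpha=k/q$. A cut is *admissible* if it leaves at least $k$ observations on each side.

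**Algorithm (C):** Grafted Trees.

1. Draw $a$ observations without replacement.
2. Split every node with at least $2k$ observations at the admissible cut with the largest CART gain. All features are examined, and ties between features are broken by a uniformly random ranking.
3. Split every remaining node with at least $2q$ observations at the sample median of a uniformly random feature, and repeat. The subtrees grown in this step are the *scions*.
4. Predict the mean response in each leaf.

The forest $\hat m_n$ averages any finite or infinite number of such trees. We parametrise
$$\alpha=a^{u+o(1)},\qquad q=a^{v+o(1)},\qquad u\ge0,\quad v>0,\quad u+v\le1 .$$
The choice $\alpha=1$ gives the subsampled CART forest, with $u=0$. The choice $k=a$ gives the median forest, with $u=1-v$.

The forest is *consistent* if $\mathbb E[(\hat m_n(X)-m(X))^2]\to0$. It is *blind* if $\mathbb E[\hat m_n(X)^2]\to0$. The error of a blind forest tends to $1$, which is the error of always predicting zero.

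### 2.3 Grafting, theoretical results

**Theorem 1:** The frequency limit. *Under Assumptions 1 and 2, let*
$$\kappa^*=\max\left\{\frac up,\ \min\left\{\frac1{2S-1},\ \frac{1-v-u+u/p}{S}\right\}\right\}.$$

*(a) If $\kappa<\kappa^*$, the forest is consistent for every sequence of faint $b$.*

*(b) If $\kappa>\kappa^*$, the forest is blind for some sequence of faint $b$.*

Each term has a meaning. The scions shorten every side of a node by a factor of about $\alpha^{1/p}$, which gives $u/p$. A slab half a period thick has about $a/\omega$ observations and a mean of order $\omega^{1-S}$. It stands out from the noise when $a\gg\omega^{2S-1}$, which gives the second term.

The third term reflects the shape of the CART leaves. They have volume about $k/a$, and CART narrows one side to a single period before it finishes with the others. The scions must then deal with one side that still spans about $k\omega^S/a$ periods.

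**Remark 1:** *Any forest whose leaves hold at least $q$ observations is blind for $\kappa>(1-v)/S$, and a regular grid in the first $S$ features is consistent below that value. So the CART forest is optimal for $S=1$. For $S\ge2$, greedy splitting raises the required sample size from about $\omega^S$ to about $\omega^{2S-1}$.*

#### 2.3.1 The unperturbed pattern

In many cases the lower bound needs no perturbation.

**Theorem 2:** *Let $m=f$ and $\kappa>\kappa^*$. The forest is blind in each of the following cases: (i) $S=1$; (ii) $\kappa<1/(2S)$; (iii) $p\ge2S$ and $\kappa<1/(2S-1)$.*

The limits of the two parents are
$$\kappa_{\rm CART}=\min\Big\{\frac1{2S-1},\frac{1-v}S\Big\},\qquad\kappa_{\rm med}=\frac{1-v}p .$$

**Corollary 1:** *For every $u$, we have $\kappa^*\le\max\{\kappa_{\rm CART},\kappa_{\rm med}\}$. Moreover, let $p>S\ge2$ be fixed, $v<1$, $m=f$, and*
$$\frac{1-v}{p+S-1}<\kappa<\min\Big\{\frac{1-v}{p},\frac1{2S}\Big\}.$$
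*This range is not empty. On it, the CART forest and the median forest are both consistent. The grafted forest with the same $q$ and with $u=(1-v)p/(p+S-1)$ is blind.*

#### 2.3.2 Sparse setting

With polylogarithmically many irrelevant features, the unperturbed pattern gives the whole lower bound.

**Theorem 3:** *There is a constant $C_\star=C_\star(g,S,\sigma)$ with the following property. Let $m=f$ and $(\log a)^{C_\star}\le p=a^{o(1)}$. Then the forest is blind whenever $\kappa>\kappa^*$. If $\kappa>1/(2S-1)$, then with probability tending to one, no CART cut on the path to an independent test point uses a relevant feature.*

Waltz suggests using the CART step to select features for the scions. Above this frequency, the cuts leading to a typical scion name none of the features it needs.

## 3 Examples

**The tuning suggested in [16].** The choice given after Theorem 2 of that paper is $\alpha=a^{c/2}$ and $q=a^{1-c}$, with $0<c<1$. For a wave in one feature, our Theorems 1 and 2 give
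$$\kappa^*=\frac c2\Big(1+\frac1p\Big),\qquad\kappa_{\rm CART}=c .$$
For large $p$, the graft thus reduces the highest learnable frequency to about its square root.

**A graft that is worse than both parents.** Let $p=3$, $q\approx a^{1/5}$ and
$$m(x)=2\sin(2\pi\omega x^{(1)})\sin(2\pi\omega x^{(2)}),\qquad\omega=\lfloor a^{2/9}\rfloor+\tfrac12 .$$

| Forest | $\alpha$ | $\kappa^*$ | Limiting error |
|---|---|---|---|
| CART | $1$ | $1/3$ | $0$ |
| Grafted | $a^{3/5}$ | $1/5$ | $1$ |
| Median | $a^{4/5}$ | $4/15$ | $0$ |

Here the CART step produces long thin strips and is stopped before it can cut across them. The scions then spend only a third of their cuts on the long side.

## 4 Conclusion and future work

For the patterns studied here, grafting does not extend the range of learnable frequencies beyond that of the better parent, and it can shrink that range by a power of the sample size. This concerns frequencies that grow with $n$, so it does not conflict with consistency for a fixed regression function.

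We have not settled whether the perturbation in Theorem 1(b) can always be removed when $p$ is fixed. Nor do we treat the boundary $\kappa=\kappa^*$, feature subsampling in the CART step, or patterns that are not products.

## References

[1] G. Biau, L. Devroye and G. Lugosi. Consistency of random forests and other averaging classifiers. *JMLR* 9:2015–2033, 2008.

[2] L. Breiman. Random forests. *Machine Learning* 45:5–32, 2001.

[3] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. 1984.

[4] M. Cattaneo, J. Klusowski and P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

[5] C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50, 2022.

[6] R. Duroux and E. Scornet. Impact of subsampling and tree depth on random forests. *ESAIM: PS* 22:96–128, 2018.

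[7] J. Ferreira. Models under which random forests perform badly; consequences for applications. arXiv:1910.00943.

[8] H. Ishwaran. The effect of splitting on random forests. *Machine Learning* 99:75–118, 2015.

[9] J. Klusowski. Sharp analysis of a simple model for random forests. arXiv:1805.02587.

[10] J. Klusowski. Analyzing CART. arXiv:1906.10086.

[11] J. Klusowski and P. Tian. Large scale prediction with decision trees. arXiv:2104.13881.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

[14] Y. S. Tan, J. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[15] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

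[16] N. Waltz. Grafting: making random forests consistent. arXiv:2403.06015.

[17] Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

## Appendix

Throughout, $a$ is sufficiently large. By Jensen's inequality, it is enough to prove consistency or blindness for one tree $\hat t$ grown on $a$ i.i.d. observations.

### Alternate form of the CART criterion

Let $N(A)$ be the number of observations in $A$, and let $\bar f_A$ be the mean of $f$ over $A$. CART maximises the *score* $\hat\Gamma$ of a cut, whose population version for $f$ is $\Gamma_f$:
$$\hat\Gamma=\sqrt{\frac{N(A_L)N(A_R)}{N(A)}}\,|\bar Y_{A_L}-\bar Y_{A_R}|,\qquad\Gamma_f=\sqrt{\frac{a\lambda(A_L)\lambda(A_R)}{\lambda(A)}}\,|\bar f_{A_L}-\bar f_{A_R}| .$$
Define $\Gamma_m$ and $\Gamma_b$ in the same way.

Except in the proof of Theorem 3, we measure the first $S$ sides of a box in periods, by multiplying them by $\omega$. These *sides* are denoted $I_1,\dots,I_S$. The *volume* is $V=\omega^S\lambda(A)$. Put
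$$s=\frac a{\omega^S},\qquad w=\frac ks,\qquad G=\frac{s}{\max\{\omega^{S-1},w\}} .$$
With $r=u+v-1+S\kappa$, we have
$$w=a^{r+o(1)},\qquad G=a^{\min\{1-(2S-1)\kappa,\ u+v-2r\}+o(1)}.\tag{1}$$

For an interval $I$, let $J(I)=|\int_Ig|$ and $e(I)=J(I)^2/|I|$. Let $B=\sup|g|$ and $\beta=\sup_IJ(I)\in(0,B]$. Then $e(I)\le B^2$.

For a cut of $I$ into $L$ and $R$, define
$$t=\min\{|L|,|R|\},\qquad D=\int_Lg-\frac{|L|}{|I|}\int_Ig,\qquad\Delta=\frac{D^2|I|}{|L||R|} .$$
Exchanging $L$ and $R$ changes only the sign of $D$, and $|D|\le2B\min\{1,t\}$. With $C_0=8B^2$, it follows that
$$D^2/t\le\Delta\le2D^2/t\le C_0\min\{t,1/t\},\tag{2}$$
$$J(I')\ge|D|-\frac{|I'|}{|I|}J(I)\qquad\text{for }I'\in\{L,R\}.\tag{3}$$

Suppose $z\ge1$ and $|I|\ge12z$. As $|L|$ runs through $[2z,3z]$, the integral $\int_Lg$ covers an interval of length $\beta$. Some such cut therefore has $J(L)\ge\beta/2$ and $|D|\ge\beta/4$. Hence
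$$\text{some cut with }2z\le|L|\le3z\text{ has }\Delta\ge\beta^2/(48z).\tag{4}$$

Call a box *clean* if it has not been cut along any feature $j>S$. Direct computation shows that a cut of side $j$ of a clean box has
$$\Gamma_f^2=s\,\Delta\prod_{i\ne j}e(I_i).\tag{5}$$
Cuts along features $j>S$ have $\Gamma_f=0$.

### Proofs

We begin with a standard concentration bound; compare [15, 17].

**Lemma 1:** *Let $\Phi$ be a deterministic family of at most $a^{10}$ functions $\mathbb R\to[-1,1]$. There is an event $\Omega$ of probability $1-O(a^{-2})$ on which $\max_i|Y_i|\le y_a:=(\log a)^{2/3}$ and, for all boxes $A$ and all $\phi\in\Phi$,*
$$\Big|\sum_{X_i\in A}\phi(Y_i)-a\,\mathbb E[\phi(Y)\mathbf 1_A(X)]\Big|\le C\big(\sqrt{a\lambda(A)\,p\log a}+p\log a\big).$$

*Proof.* The first claim is a Gaussian tail bound. For the at most $(a^2+1)^{2p}$ boxes with corners on the grid of mesh $a^{-2}$, use Bernstein's inequality and a union bound. Any other box differs from a grid box only inside $2p$ grid slabs of width $a^{-2}$. With the required probability, every such slab holds $O(\log a)$ observations. $\square$

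We let $\Phi$ contain the constant $1$ and the function $y\mathbf 1\{|y|\le y_a\}/y_a$. On $\Omega$, uniformly over boxes with $N(A)\ge q/4$ or $a\lambda(A)\ge q/4$,
$$N(A)=a\lambda(A)+o\big(\Lambda\sqrt{a\lambda(A)}\big),\qquad\bar Y_A=\bar m_A+o\big(\Lambda/\sqrt{a\lambda(A)}\big).\tag{6}$$
So a cut is admissible if both children have volume at least $2w$, and only if both have volume at least $w/2$.

By (6), the square-root factors in $\hat\Gamma$ and $\Gamma_m$ differ by $o(\Lambda)$. The errors in the two means also contribute $o(\Lambda)$. Since a faint $b$ has $\Gamma_b\le2\Lambda^2$, every admissible cut satisfies
$$|\hat\Gamma-\Gamma_m|\le\Lambda,\qquad|\hat\Gamma-\Gamma_f|\le3\Lambda^2 .\tag{7}$$

Let $\ell(x)$ be the length of the longest side of the CART leaf containing $x$. On $\Omega$ this leaf has volume at least $w/2$, so
$$\ell(x)\ge(w/2)^{1/S}.\tag{8}$$
Let $\Pi_0$ denote averaging over the CART leaves, and $\Pi$ averaging over the final leaves. Norms are in $L^2(\lambda)$, and $X$ is an independent test point.

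**Lemma 2:** *(a) If $\mathbb P(\ell(X)\ge a^\rho)\to1$ for some $\rho>u/p$, the tree is blind. (b) If $\mathbb P(\ell(X)\le a^\rho)\to1$ for some $\rho<u/p$, or if $\mathbb E\|f-\Pi_0f\|^2\to0$, the tree is consistent.*

*Proof.* On $\Omega$, (6) gives $\|\hat t-\Pi f\|_\infty=o(1)$. Off $\Omega$ we use $|\hat t|\le\max_i|Y_i|$, and Cauchy–Schwarz gives $\mathbb E[\max_iY_i^2;\Omega^c]\to0$. It is therefore enough to study $\Pi f$.

Every point receives $\log_2\alpha+O(1)$ median cuts. By (6), each multiplies the extent of the node along the chosen feature by $\frac12+O(a^{-v/3})$. The number of these cuts along feature $j$ is within $O(1)$ of a $\mathrm{Binomial}(\lfloor\log_2\alpha\rfloor,1/p)$ variable. By Chebyshev's inequality, the scion divides each side by $a^{u/p+o_P(1)}$.

In case (a), some side $I$ of the final leaf has length tending to infinity in probability, and $|\Pi f(X)|\le B^{S-1}\beta/|I|$. Bounded convergence finishes the proof.

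Under the first condition in (b), all sides tend to zero in probability. This gives $\mathbb E\|f-\Pi f\|^2\to0$ when $g$ is continuous. For general $g$, approximate it in $L^2[0,1]$ by a continuous periodic function and use that $\Pi$ is a contraction. Under the second condition, use $\|f-\Pi f\|\le\|f-\Pi_0f\|$. $\square$

Remark 1 follows from the same argument, with (8) applied to leaves of size $q$.

The next two lemmas assume the following condition.

**(H)** *$\Omega$ holds, and $|\hat\Gamma-\Gamma_f|\le\epsilon_a\sqrt G$ for all admissible cuts, where $\epsilon_a\to0$ is deterministic.*

In a clean node, let $\Delta_l^*$ be the supremum of $\Delta$ over admissible cuts of side $l$. Suppose that some admissible cut has $\Gamma_f^2\ge cG$, with $c>0$ fixed. Under (H), the chosen cut then attains at least half the largest admissible value of $\Gamma_f^2$. Such cuts are called competitive in [17]. In particular, the chosen cut lies on a side $j\le S$, and $e(I_i)>0$ for $i\ne j$. Cancelling common factors in (5) gives
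$$\Delta\ge\tfrac12\Delta_j^*,\qquad\Delta\,e(I_l)\ge\tfrac12\Delta_l^*\,e(I_j)\quad\text{for all }l\le S.\tag{9}$$

By (5), every population score vanishes if two sides have $J=0$. We must show that CART stays away from this situation over polynomially many cuts. The reason it does is that, once one side has small $J$, (9) forces a cut on a side with small $J$, and (3) then makes $J$ large again on that side.

**Lemma 3:** Peeling. *Assume (H). For each $\delta\in(0,1)$ there is a constant $C$ such that, for all $x$ outside a set of measure $S\delta$:*

*(i) $\ell(x)\ge\min\{\omega,w\}/C$;*

*(ii) if $w=o(\omega)$, then $x$ lies in a clean CART node all of whose sides satisfy $J(I_j)\ge1/C$ and $1/C\le|I_j|\le C\max\{1,w\}$.*

*Proof.* Put $C_1=96C_0/\beta^2$ and $c_1=\beta/\sqrt{192C_1}$. Fix
$$T>\max\Big\{12,\ C_1,\ \frac{2\beta C_1}{c_1},\ \frac{384C_0C_1}{c_1^2}\Big\},\qquad 0<\eta<\min\Big\{\frac{c_1\delta^{S/2}}{2C_1},\ \liminf J([0,\omega])\Big\}.$$
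A side is *long* if its length is at least $\delta^S\omega$. It is *short* if its length lies in $[1/C_1,C_1]$ and $J\ge c_1/2$. It is *weak* if $J<\eta$. A clean node is *running* if:

- every side is long or short, and at least one is long;
- at most one side is weak;
- $V\ge Tw$.

Steps 1–3 concern the cut of a running node. For a long side put $t_j=\max\{1,w|I_j|/V\}$, so that $|I_j|/t_j=\min\{|I_j|,V/w\}\ge T$.

*Step 1: a good cut exists.* For a long side, the cut given by (4) with $z=t_j$ is admissible. So $\Delta_j^*\ge\beta^2/(48t_j)$. Take the long side with the smallest $J$. No other side is weak, so (5) gives an admissible cut with
$$\Gamma_f^2\ge\frac{\beta^2\eta^{2S-2}}{48}\cdot\frac{s}{\max\{V/|I_j|,w\}}\ge\frac{\beta^2\eta^{2S-2}}{48}\,G .$$
Hence (9) holds. From now on, $j$ denotes the chosen side.

*Step 2: the cut removes a thin slice from a long side.* If $j$ were short, (9) with a long side $l$ would give
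$$C_0\frac{\beta^2}{|I_l|}\ge\frac12\cdot\frac{\beta^2}{48t_l}\cdot\frac{c_1^2}{4C_1}.$$
This contradicts $|I_l|/t_l\ge T$. So $j$ is long, and $\Delta\ge\beta^2/(96t_j)$.

By (2), $t\le C_1t_j$. Also $t\ge t_j/C_1$: this follows from (2) if $t_j=1$, and from admissibility if $t_j>1$. Using (2) once more gives $|D|\ge c_1$.

By (3), the new side of the smaller child has $J\ge c_1-\beta C_1/T\ge c_1/2$. If $t_j=1$, that side is short. If $t_j>1$, the smaller child has volume at most $C_1w<Tw$.

*Step 3: each child has at most one weak side.* This is clear if the parent has none. Otherwise let $l$ be the weak side, which must be long. From (9) and $\Delta\le C_0C_1/t_j$,
$$J(I_j)^2\le C_1^2\eta^2\,\frac{|I_j|/t_j}{|I_l|/t_l}\le C_1^2\eta^2\delta^{-S}\le c_1^2/4 .$$
By (3), side $j$ has $J\ge c_1/2>\eta$ in both children.

*Step 4: iteration.* If the root has $V<Tw$, stop there. Otherwise the root is running, and it starts stage 1.

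Stage $i$ starts at a running node with $i-1$ short sides, whose other sides have length at least $\delta^{i-1}\omega$. Follow the larger children from this node. On reaching a node with less than $\delta$ times the starting volume, discard it and end the stage. Failing that, stop on reaching a node with $V<Tw$. Before a discard, the long sides keep length at least $\delta^i\omega$, so Steps 1–3 apply to every cut. Each smaller child starts stage $i+1$ if it is running. If it is not, we stop at it.

There are at most $S$ stages. The nodes that start a given stage are disjoint, so the discarded set has measure at most $S\delta$. Every other point lies in a clean stopping node whose sides all have length at least $1/C_1$. Such a node is of one of two kinds.

- *It has a long side and $V<Tw$.* Each CART leaf inside it fills at least a fraction $1/(2T)$ of it, so $\ell(x)\ge\delta^S\omega/(2T)$. Also $Tw>\delta^S\omega C_1^{-S}$, so this kind does not occur when $w=o(\omega)$.
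- *It is the smaller child of a running node with $S-1$ short sides.* CART leaves have volume at least $w/2$, so $\ell(x)\ge w/(2C_1^{S-1})$. Since $t_j\le\max\{1,C_1^{S-1}w\}$, Step 2 gives (ii). $\square$

**Lemma 4:** *Assume (H) and $w\to0$. Then $\|f-\Pi_0f\|\to0$, uniformly over samples satisfying (H).*

*Proof.* Fix a small $\epsilon>0$ and take $C$ from Lemma 3 with $\delta=\epsilon$. By the theorems of Lebesgue and Egorov, there is a periodic set $H\subseteq\{|g|\ge\epsilon\}$ with two properties. It omits measure at most $\epsilon$ of $\{|g|\ge\epsilon\}$ per period. And $|I|^{-1}\int_I(g-g(y))^2\to0$ as $|I|\to0$, uniformly over $y\in H$ and $I\ni y$.

Let $\mathcal I$ be the set of intervals of length at most $C$ that meet $H$. Write $\mathrm{var}(I)$ for the variance of $g$ on $I$, and $\bar\Delta(I)$ for the supremum of $\Delta$ over all cuts of $I$. Then $\bar\Delta(I)\le|I|\,\mathrm{var}(I)$. Moreover, $\bar\Delta$ is lower semicontinuous in the endpoints, and it vanishes only if $g$ is a.e. constant on $I$. Four facts hold on $\mathcal I$.

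1. As $|I|\to0$, we have $\mathrm{var}(I)\to0$, and the mean of $g$ on $I$ is eventually at least $\epsilon/2$ in absolute value. So $\bar\Delta(I)/e(I)\to0$.
2. For each $h>0$ there is $c(h)>0$ such that $|I|\ge h$ implies $\bar\Delta(I)+e(I)\ge c(h)$. Indeed, fact 1 bounds $\int_Ig^2$ from below, and intervals with lengths in $[h,C]$ form a compact set modulo the period.
3. There is $\tau>0$ such that $\mathrm{var}(I)\ge\epsilon$ implies $\bar\Delta(I)\ge\tau$. This follows from fact 1 and the same compactness.
4. There is $\tau_1\in(0,\tau]$ such that $\bar\Delta(I)\ge\tau e(I)/(2B^2)$ implies $\bar\Delta(I)\ge\tau_1$. This follows from facts 1 and 2.

Put $h=\min\{1/C,\tau_1/(2C_0)\}$ and $c_2=\sqrt{\tau_1h}/2$. Choose $\eta>0$ small in terms of these constants, and again call a side weak if $J<\eta$.

Take $x$ outside the exceptional set of Lemma 3, with $\omega x^{(j)}\in H$ for all $j\le S$. Follow its path from the node in Lemma 3(ii). We claim that, as long as some side has variance at least $\epsilon$, the node is cut and three properties pass to its children: the node is clean, all sides have length at least $h$, and at most one side is weak.

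Since $w\to0$, (2) shows that every cut of such a node with $\Delta$ above a fixed positive constant is admissible. So $\Delta_l^*=\bar\Delta(I_l)$ whenever the latter is at least $\min\{\tau_1,c(h)/2\}$. A weak side $l$ has $e(I_l)\le\eta^2/h$, and so $\Delta_l^*\ge c(h)/2$ by fact 2.

Consider the weak side if there is one, and otherwise a side with variance at least $\epsilon$. By (5), it has an admissible cut with $\Gamma_f^2\ge cs\ge cG$ for a constant $c>0$. So (9) holds.

Apply (9) with a side $l$ of variance at least $\epsilon$. The chosen side satisfies $\bar\Delta(I_j)\ge\tau e(I_j)/(2B^2)$, so $\Delta\ge\tau_1/2$ by fact 4 and (9). Then (2) gives $t\ge h$ and $|D|\ge c_2$. If some side is weak, (9) applied to that side gives
$$J(I_j)^2\le\frac{4CC_0\eta^2}{h\,c(h)}\le\frac{c_2^2}4 .$$
By (3), side $j$ then has $J\ge c_2/2\ge\eta$ in both children. This proves the claim.

Each cut shortens a side by at least $h$. So the path reaches a node all of whose sides have variance below $\epsilon$. On that node, $f$ has variance at most $SB^{2S-2}\epsilon$. Approximate $f$ by its mean on the maximal nodes with this property, and by zero elsewhere. The integral of $f^2$ over the excluded points is $O(\epsilon)$, with a constant depending only on $B$ and $S$. Hence $\|f-\Pi_0f\|^2=O(\epsilon)$. $\square$

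The next example is a faint version of the stripes in [1].

**Lemma 5:** *The function $b(x)=B^{-1}\Lambda^2k^{-1/2}g(ax^{(p)}/k)$ is faint. If $G\le\Lambda^3$ and $m=f+b$, then on $\Omega$ we have $\ell(x)\ge\omega/24$ for all $x$.*

*Proof.* We have $\|b\|_\infty\le\Lambda^2k^{-1/2}\le1/\log a$, and
$$\Big|\int_Ab\Big|\le\Lambda^2k^{-1/2}\min\{\lambda(A),k/a\}\le\Lambda^2\sqrt{\lambda(A)/a}.$$

Let $A$ be a node that has been cut only along feature $p$, with $a\lambda(A)\ge12k$. Apply (4) with $z=1$, measuring length in periods of $b$. This gives an admissible cut along feature $p$ with $\Gamma_m^2=\Gamma_b^2\ge\beta^2\Lambda^4/(48B^2)$.

A cut along any other feature has $\Gamma_b=0$. If that feature is one of the first $S$, then as in (5),
$$\Gamma_f^2\le\lambda(A)\,s\,C_0\min\{1,1/t\}\,(\beta^2/\omega)^{S-1}.$$
Admissibility gives $\lambda(A)\,t\,\omega^{S-1}\ge w/2$, so this is $O(G)=O(\Lambda^3)$. By (7), CART cuts $A$ along feature $p$.

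Every CART leaf therefore lies in a node that has been cut only along feature $p$ and has $a\lambda<12k$. The leaf itself has $a\lambda\ge k/2$, which gives the bound. $\square$

**Theorem 1:** (a) If $\kappa<u/p$, use $\ell\le\omega$ and Lemma 2(b).

Otherwise $\kappa<1/(2S-1)$ and $r<u/p\le\kappa$. Since $p\ge2$, we have $u+v-2r>0$. By (1), $G$ grows polynomially and $w=o(\omega)$. By (7), condition (H) holds on $\Omega$. If $u/p>0$, apply Lemma 3(ii) with $\delta$ arbitrarily small, and then Lemma 2(b) with $\max\{r,0\}<\rho<u/p$. If $u/p=0$, then $w\to0$, and Lemmas 4 and 2(b) apply.

(b) Here $\kappa>u/p$. For those $a$ with $G\le\Lambda^3$, take $b$ from Lemma 5 and apply Lemma 2(a).

For those $a$ with $G>\Lambda^3$, take $b=0$. The first bound in (7) then gives (H). If there are infinitely many such $a$, then $\kappa\le1/(2S-1)$ by (1), so $\kappa>\kappa^*$ forces $r>u/p$. Apply Lemma 3(i) with $\delta$ arbitrarily small, and then Lemma 2(a) with $u/p<\rho<\min\{\kappa,r\}$. $\square$

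**Theorem 2:** In all three cases, $\kappa>\kappa^*$ implies $\kappa>u/p$ and $r>u/p$. Case (i) follows from (8) and Lemma 2(a).

In cases (ii) and (iii), suppose first that $u+v>2r$. Then $G>\Lambda^3$, and the proof of Theorem 1(b) uses $b=0$. This always happens in case (ii), because $u+v-2r\ge1-2S\kappa>0$. In case (iii) with $u+v\le2r$, we have $r/S\ge(u+v)/(2S)>u/p$, so (8) suffices. $\square$

**Corollary 1:** The first entry of the maximum defining $\kappa^*$ is at most $\kappa_{\rm med}$, and the second is at most $\kappa_{\rm CART}$. At the stated $u$, both equal $(1-v)/(p+S-1)$. The range is not empty because $S\ge2$, $p+S-1\ge2S$ and $0<v<1$. It lies below both $\kappa_{\rm med}$ and $\kappa_{\rm CART}$. Now apply Theorem 1(a) and Theorem 2(ii). $\square$

For Theorem 3 we must compare cuts whose scores are below the error in (7). From here on, $b=0$ and lengths are in ordinary units. Put
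$$\chi(y)=2\exp\big((2B^S|y|+B^{2S})/\sigma^2\big).$$
By Bayes' rule, $\chi(y)$ bounds the conditional density of $X^{(j)}$ given $Y=y$. It is $a^{o(1)}$ for $|y|\le y_a$.

Fix $C_*=C_*(g,S,\sigma)$ with $C_*\ge1+\mathbb E[(1+Y^2)\chi(Y)]$ for all $a$. A set $A$ of $N$ observations is *regular* if
$$\sum_A(1+Y_i^2)\chi(Y_i)\le C_*N,\qquad|\bar Y_A|\le1,\qquad\sum_A|Y_i-\bar Y_A|\ge\sigma N/2 .$$
An *end interval* is one of the form $[0,z]$ or $[1-z,1]$.

**Lemma 6:** *There is a constant $C_2$ such that the following holds with $\gamma=C_2\sqrt{\log\log a}$. Fix responses with $|Y_i|\le y_a$, and nested regular sets $A_0\supseteq A_1\supseteq\cdots$ of sizes $N_d\ge2k$. Let $\xi_i\in[0,1]$ be independent, with densities bounded by $\chi(Y_i)$. With probability $1-O(1/\log a)$,*
$$\Big|\sum_{i\in A_d}y_i\big(\mathbf 1\{\xi_i\in I\}-\mathbb P(\xi_i\in I)\big)\Big|\le\gamma\sqrt{N_d|I|}$$
*for all $d$, all end intervals with $N_d|I|\ge k/4$, and both choices $y_i=1$ and $y_i=Y_i-\bar Y_{A_d}$.*

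*Proof.* Since $|\bar Y_{A_d}|\le1$, it is enough to treat $y_i=1$ and $y_i=Y_i$. By symmetry we may take $I=[0,z]$. Divide the pairs $(d,z)$ into $O(\log^2a)$ dyadic blocks $N_d\in(N/2,N]$, $z\in(z_0/2,z_0]$. Fix a block. Let $Z$ be the supremum of the left side over it, and let $A$ be its largest set.

We use two standard tools [12, Lemma 6.3 and Proposition 2.3]. Symmetrisation bounds $\mathbb Ee^{\theta Z}$ by $\mathbb Ee^{2\theta Z'}$, where $Z'$ is the same supremum with the centring replaced by independent random signs $\zeta_i$. Lévy's inequality states that the largest norm of a partial sum of independent symmetric vectors exceeds a given level with at most twice the probability that the norm of the full sum does.

Condition on the $\xi_i$ and apply Lévy's inequality twice: first in the nesting order of the sets, then in increasing order of $\xi_i$. With $W=\sum_A\zeta_iy_i\mathbf 1\{\xi_i\le z_0\}$, this gives
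$$\mathbb Ee^{\theta Z}\le4\,\mathbb Ee^{2\theta|W|}\le8\,\mathbb Ee^{2\theta W}\le8\exp(4\theta^2C_*Nz_0)\qquad\text{for }0<2\theta y_a\le1 .$$
The last step uses $\cosh x-1\le x^2$ for $|x|\le1$, and regularity. Take $\theta=\sqrt{\log\log a/(Nz_0)}$, which is allowed because $Nz_0\ge k/4$. Markov's inequality and a union bound over the blocks finish the proof. $\square$

Consider an admissible cut of $A_d$ according to the values $\xi_i$, and let $I$ be the shorter of its two end intervals. Put
$$R=\sum_{A_d}(Y_i-\bar Y_{A_d})\big(\mathbb P(\xi_i\in I)-|I|\big).$$
If the children have sizes $N_L$ and $N_R$, the score equals $\sqrt{N_d/(N_LN_R)}\,\big|\sum_{A_d}(Y_i-\bar Y_{A_d})\mathbf 1\{\xi_i\in I\}\big|$. Suppose these sizes are $(1+o(1))N_d|I|$ and $(1+o(1))N_d(1-|I|)$. On the event of Lemma 6, we then have
$$\frac{|R|}{2\sqrt{N_d|I|}}-\gamma\le\hat\Gamma\le\frac{2|R|}{\sqrt{N_d|I|}}+2\gamma .\tag{10}$$
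For an actual feature along which the node has not been cut, the condition on the sizes follows from (6). For densities that are uniformly $1+o(1)$, it follows from Lemma 6 with $y_i=1$, which also shows that admissible cuts have $N_d|I|\ge k/4$.

**Theorem 3:** Here $u/p$ is read as $0$. If $r>0$, then (8) and Lemma 2(a) give blindness. Otherwise $\kappa>\kappa^*$ means $\kappa>1/(2S-1)$. So it is enough to prove the second claim, which gives $\ell(X)=\omega$ with probability tending to one.

Grow a *shadow* CART using only the $P=p-S$ irrelevant features. Let $A_0\supset A_1\supset\cdots$ be its internal nodes on the path of $X$. We show that, with probability tending to one:

- **(I)** every admissible cut of these nodes along a relevant feature has $\hat\Gamma<3\gamma$;
- **(II)** every shadow cut on this path has $\hat\Gamma\ge3\gamma$.

The true path then equals the shadow path, which proves the theorem.

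The shadow nodes are boxes in features that are independent of $Y$. Add to $\Phi$ the functions $(1+y^2)\chi(y)$ and $|y|$, truncated to $|y|\le y_a$ and rescaled. Since $\mathbb E|Y|\ge\sigma\sqrt{2/\pi}$ and $\mathbb EY\to0$, all shadow nodes are regular on $\Omega$.

*Proof of (I).* Fix $j\le S$. Condition on the responses, the irrelevant features, the tie-breaking and $X$. The variables $\xi_i=X_i^{(j)}$ are then independent, and Lemma 6 applies to them.

Put $\psi_I(y)=\mathbb P(X^{(j)}\in I\mid Y=y)-|I|$ and $z_I=\min\{|I|,1/\omega\}$. The conditional density has period $1/\omega$ and is bounded by $\chi(y)$, so $|\psi_I(y)|\le2\chi(y)z_I$. Moreover,
$$\mathbb E\psi_I(Y)=0,\qquad\mathbb E[Y\psi_I(Y)]=\mathrm{Cov}\big(f(X),\mathbf 1\{X^{(j)}\in I\}\big)=O(\omega^{1-S}z_I).$$
Add $\psi_I(y)$ and $y\psi_I(y)$ to $\Phi$, truncated and rescaled, for all end intervals on the grid of mesh $a^{-3}$. Truncation and rounding to the grid change $R$ by $o(1)$. Since $z_I/\sqrt{|I|}\le\omega^{-1/2}$, Lemma 1 gives
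$$\frac{|R|}{\sqrt{N_d|I|}}\le C\sqrt{\frac a{\omega^{2S-1}}}+\frac{a^{o(1)}}{\sqrt\omega}+o(1)\to0 .$$
Now (10) gives (I).

*Proof of (II).* Condition on responses with $|Y_i|\le y_a$. A *column* consists of the values of one irrelevant feature at the sample points and at $X$, together with a uniform tie-breaking label. The $P$ columns are i.i.d., with a law that we call $\mu$.

A cut is *balanced* if each child receives at least a fraction $\delta_0$ of the observations, where $\delta_0$ is a small constant fixed below. Step $d$ of the path is *sound* if $A_d$ is regular and its cut has score at least $3\gamma$.

*Step 1: few columns are used.* Suppose a given column is used before the first unsound step. Then it scores at least $3\gamma$ at a regular node of the path grown without it. By (10) with $R=0$, this has probability $O(1/\log a)$. By Markov's inequality, with probability tending to one, at most $P/2$ columns are used before the first unsound step.

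*Step 2: few columns would first win with a balanced cut.* Let $W_d$ be the set of possible columns that would beat the winner at one of $A_0,\dots,A_{d-1}$, and whose best cut at the first such node is balanced. Add an independent column and grow the tree with all $P+1$ columns. Then $\mathbb E\mu(\bigcup_dW_d)$ is the probability that the added column is used on the path and that its first cut is balanced.

A path has at most $\delta_0^{-1}\log a$ balanced cuts. By exchangeability, this probability is at most $\log a/(\delta_0P)$. So with probability tending to one, $\mu(W_d)\le\log^2a/P$ for all $d$.

*Step 3: many columns have a good balanced cut.* Fix regular sets $A_0\supset\dots\supset A_d$. Let $Q_d$ be the set of columns with two properties: the median cut of $A_d$ scores at least $3\gamma$, and all unbalanced admissible cuts of $A_0,\dots,A_{d-1}$ score less than $3\gamma$. We claim that
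$$\mu(Q_d)\ge(\log a)^{-C_3}\tag{11}$$
for a constant $C_3=C_3(g,S,\sigma)$.

Define a law $\nu$ by changing the density of $\xi_i$, for each $i\in A_d$, to
$$1+\theta\,\mathrm{sgn}(Y_i-\bar Y_{A_d})\,\mathrm{sgn}(\tfrac12-\xi),\qquad\theta=\frac{32\gamma}{\sigma\sqrt{N_d}}=o(1).$$
Work on the event of Lemma 6 under $\nu$. The median cut of $A_d$ has $|I|\ge1/4$ and $|R|\ge\theta|I|\sigma N_d/2$. By (10), it scores at least $3\gamma$.

An unbalanced cut of an earlier node has $|I|\le2\delta_0$ and $|R|\le\theta|I|C_*N_d$. By (10), it scores at most $2\gamma+64C_*\sqrt{2\delta_0}\,\gamma/\sigma$. Fix $\delta_0$ so that this is less than $3\gamma$. Then $\nu(Q_d)\ge1/2$.

Finally, $\mathrm{KL}(\nu\|\mu)\le N_d\theta^2=O(\log\log a)$. The data-processing inequality gives $\nu(Q_d)\log(1/\mu(Q_d))\le\mathrm{KL}(\nu\|\mu)+\log2$, and (11) follows.

*Step 4: conclusion.* Reveal the identities and all values of the columns used before step $d$. This determines $A_0,\dots,A_d$, and hence $W_d$ and $Q_d$. The only information about an unused column is that it lies in the set $E_d$ of columns that lose at every earlier node. So the unused columns are conditionally i.i.d. with law $\mu(\cdot\mid E_d)$.

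Suppose that the earlier steps are sound, that $A_d$ is regular, that at most $P/2$ columns have been used, and that $\mu(W_d)\le\log^2a/P$. A column in $Q_d$ could have won an earlier step only with a balanced cut, so $Q_d\setminus W_d\subseteq E_d$. If $P\ge(\log a)^{C_3+3}$, then (11) gives
$$\mu(Q_d\mid E_d)\ge\mu(Q_d)-\mu(W_d)\ge\tfrac12(\log a)^{-C_3}.$$
Step $d$ is sound as soon as one unused column lies in $Q_d$. It is therefore unsound with conditional probability at most $\exp(-\frac14\log^3a)$.

A union bound over $d\le a$, together with Steps 1 and 2 and regularity on $\Omega$, proves (II). We may take $C_\star=C_3+4$. $\square$
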